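# Card-Based Differential Privacy with Asymptotically Optimal Error and Few Cards

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriguchi, Shinagawa and Murakami (FUN 2024) showed how $n$ parties can use binary cards to publish the sum of their bits under $(\epsilon,\delta)$-differential privacy. Their main protocol has mean squared error (MSE) $O(\epsilon^{-4}\ln\delta^{-1})$ and uses $n+O(\epsilon^{-5}\ln\delta^{-1})$ cards and two shuffles. For $\epsilon\le1$ and $\delta\le1/2$, we reduce the MSE to $O(\epsilon^{-2})$ and the number of cards to $n+O(\epsilon^{-1}\ln\delta^{-1})$, with two uniform closed shuffles and no private operation. The protocol can also be run with two pile-scramble shuffles and one complete shuffle, at the price of an additive $O(\ln\delta^{-1}\ln\ln\delta^{-1})$ cards.

When $\epsilon\to0$ and $\delta\le\epsilon^2$, the two-shuffle version attains MSE $(2+o(1))\epsilon^{-2}$ with $n+(4+o(1))\epsilon^{-1}\ln(\epsilon/\delta)$ cards. For large $n$, the constant 2 is optimal among all protocols. The constant 4 is optimal among protocols that have error bounded independently of $n$, take one card from each party, and open input cards only in a single last step.

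We also achieve pure differential privacy with MSE $O(\epsilon^{-2})$ and $(3+o(1))n$ cards when $\epsilon n/\ln n\to\infty$. For this error and the same way of handling input cards, the constant 3 is optimal when $\epsilon^2n\to\infty$. Our main tool samples a hidden path of a Markov chain with a number of shuffles independent of its length.

**2012 ACM Subject Classification** Security and privacy → Information-theoretic techniques

**Keywords and phrases** Card-based cryptography, Differential privacy, Geometric distribution, Lower bounds

## 1 Introduction

*Card-based cryptography* [3, 13] carries out secure computation with a deck of cards, so that participants can see for themselves why their secrets are safe. *Differential privacy* [4, 5] controls a different leak, the one caused by the published result, and it does so by adding noise.

Eriguchi, Shinagawa and Murakami [6] brought the two subjects together. They defined differential privacy for card-based protocols and constructed protocols for the binary sum $f(x_1,\dots,x_n)=\sum_i x_i$. Their main protocol [6, Theorem 4] draws some cards from a shuffled deck, mixes them with the input cards, and counts the ♡s. Neither its mean squared error (MSE) nor its number of supplementary cards depends on $n$. They also gave two purely private protocols based on Randomized Response, whose MSE grows linearly with $n$. We are not aware of any later improvement of these card-based protocols.

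There is a large gap between these protocols and what a computer can do. For $\epsilon=0.1$ and $\delta=10^{-6}$, the main theorem of [6] requires about $2\times10^8$ cards and gives an MSE above $2\times10^6$. A trusted computer adding two-sided geometric noise [10] or truncated Laplace noise [7] has an MSE of about $2\epsilon^{-2}=200$.

Error of this order is also known in shuffle models of differential privacy, but there the noise is still sampled by computers. Murakami, Sei and Eriguchi [14] let the shuffler draw a two-sided geometric number of dummy messages. Ghazi, Kumar and Manurangsi [9] let every user generate $\tilde O(\epsilon^{-1}\log n)$ messages in expectation. With cards, one could postulate a non-uniform shuffle that has the desired distribution, but the general method for realizing such shuffles [16] can require a very large deck (see [15]). We ask whether uniform shuffles can attain the optimal error, and how many cards this takes.

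### 1.1 Our Results

Table 1 lists our protocols. All of them use binary cards, take one card from each party, and need no private operation. Unlike the main protocol of [6], they publicly open a few supplementary cards before the output phase. This is allowed in the standard model [13] and is also done in [6, Section 7].

Our main protocol $\Pi^{\rm Geo}$ (Theorem 8 and Corollary 9) keeps the number of shuffles at two. It lowers the MSE bound of [6] by a factor $\epsilon^{-2}\ln\delta^{-1}$ and the bound on supplementary cards by a factor $\epsilon^{-4}$. As $\epsilon\to0$ with $\delta\le\epsilon^2$, it achieves
$$\mathsf{MSE}\le\frac{2+o(1)}{\epsilon^2}\qquad\text{and}\qquad\#\mathsf{Card}\le n+\frac{4+o(1)}{\epsilon}\ln\frac\epsilon\delta .$$

The first shuffle of $\Pi^{\rm Geo}$ is uniform over a permutation group, but it is not of the two kinds used in [6], namely complete and pile-scramble shuffles. If only those are allowed, the same noise can be generated with three shuffles in total. With just two shuffles of those kinds, a simpler protocol $\Pi^{\rm Pile}$ (Theorem 5) still improves both bounds of [6], although its MSE keeps a factor $\ln\delta^{-1}$. A third protocol $\Pi^{\rm Pure}$ (Theorem 10) achieves $\delta=0$ with an error bound independent of $n$, provided that $\epsilon n/\ln n$ exceeds an absolute constant.

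**Table 1** Comparison with [6].

| Protocol | MSE | # cards | # shuffles |
|---|---|---|---|
| Hypergeometric [6] | $O(\epsilon^{-4}K)$ | $n+O(\epsilon^{-5}K)$ | 2 |
| $\Pi^{\rm Pile}$ (Section 3) | $O(\epsilon^{-2}K)$ | $n+O(\epsilon^{-1}K)$ | 2 |
| $\Pi^{\rm Geo}$ (Section 5.1) | $O(\epsilon^{-2})$ | $n+O(\epsilon^{-1}K)$ | 2† |
| $\Pi^{\rm Geo}$ (Section 5.1) | $O(\epsilon^{-2})$ | $n+O((\epsilon^{-1}+\ln K)K)$ | 3 |
| Randomized Response [6], $\delta=0$ | $O(\epsilon^{-2}n)$ | $O(\epsilon^{-1}n)$ | $n+1$, or 1 with private reveals |
| $\Pi^{\rm Pure}$ (Section 5.2), $\delta=0$ | $O(\epsilon^{-2})$ | $(3+o(1))n$ | 2† or 3 |

Here $K=\ln\delta^{-1}$, $\epsilon\le1$ and $\delta\le\min\{\epsilon,1/2\}$. The easier case $\delta>\epsilon$ is covered by Theorem 5. The last row assumes $\epsilon n/\ln n\to\infty$. A dagger means that one shuffle is a general uniform closed shuffle. All other shuffles are complete or pile-scramble shuffles.

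Section 6 shows that the leading constants cannot be lowered when $n$ is large. The constant 2 is a limit for every differentially private algorithm. The constants 4 and 3 are limits for accurate *single-opening* protocols, which take one card from each party and open input cards only in their last action. This class contains the main protocol of [6] and all of ours, and it permits any number of arbitrary shuffles. We prove no lower bound on cards outside it.

### 1.2 Overview of Our Techniques

#### 1.2.1 Stretching the Noise

The noise must have variance $\Omega(\epsilon^{-2})$ when $\delta=o(\epsilon)$, while $k$ cards drawn from a shuffled deck give variance at most $k/4$. Hence no sharper analysis of the protocol of [6] can bring its overhead below order $\epsilon^{-2}$.

We therefore move cards in piles of size $B$. The resulting noise is a multiple of $B$ and would expose the sum modulo $B$. Adding two uniform variables on $\{0,\dots,B-1\}$ interpolates its distribution linearly, which divides both privacy parameters by about $B$. The split into a coarse and a fine part resembles the staircase mechanism [8] and the bitwise generation of geometric noise [4].

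#### 1.2.2 Hidden Random Walks

For optimal error, we take the coarse noise to be geometric: one keeps adding piles until a coin fails. The time of failure must stay secret, and we cannot afford one shuffle per coin. We write the transitions of a Markov chain as matrices of cards, scramble their rows and columns, and follow pointers through them. Every pointer that is opened is uniformly random, and the piles collected along the way follow the chain.

This is a form of garbling, and it builds on two ideas of Shinagawa and Nuida [17]. They garbled arbitrary Boolean circuits with one uniform closed shuffle and linearly many cards, and they introduced the batching of parallel pile-scramble shuffles. Their compiler could also be applied to a circuit that samples noise. Our version is tailored to Markov chains. It obtains biased coins from the scrambling itself, and it makes the control cards a lower-order term.

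For pure privacy we use the known technique of mixing in a nearly uniform output with small probability (see Balcer and Vadhan [1]). Since the adversary sees the opened cards, the mixing must take place while they are face down. We make it a rare mode of the same chain.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Throughout, $f(\boldsymbol x)=\sum_ix_i$ for $\boldsymbol x\in\{0,1\}^n$, and $K=\ln\delta^{-1}$. Constants in $O(\cdot)$ are absolute.

### 2.1 Card-based Protocols

**Cards and shuffles.** Cards show ♣ $=0$ or ♡ $=1$ and have identical backs. Party $i$ contributes one face-down *input card* showing $x_i$. All other cards are *supplementary*.

A shuffle applies a secret random permutation to face-down cards. It is *uniform closed* if the permutation is uniform over a subgroup of the symmetric group; see [12] for a physical realization with helping cards. Two special cases are the *complete shuffle*, which permutes a set of cards uniformly, and the *pile-scramble shuffle* [11], which uniformly permutes piles of equal size and preserves the order inside each pile.

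**Protocols.** As in [13], a protocol shuffles, rearranges and publicly opens cards. Each action, and the output, is determined by the faces opened so far. We write $\#\mathsf{Card}(\Pi)$ for the total number of cards, including the input cards.

▶ **Lemma 1** (Batching [17]). *Suppose that $M$ face-down piles of at most $P$ cards each are divided into $r$ groups, and that piles in the same group have the same size. One pile-scramble shuffle suffices to permute the piles of each group uniformly and independently. At most $M(P+\lceil\log_2r\rceil)$ cards are involved, including the piles themselves. The opened cards are independent of the contents of the piles and of the $r$ permutations.*

**Proof.** Pad each pile to size $P$ with ♣s, and attach its group number in binary, face down. Scramble all $M$ piles and open the group numbers. Collect each group in its current left-to-right order, and remove the added cards. A permutation of the $M$ piles corresponds bijectively to a sequence of group numbers together with an ordering of each group. These components are therefore uniform and independent. ◀

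### 2.2 Differential Privacy

Random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for all $S$, and likewise with $X$ and $X'$ exchanged. Following [6], a protocol is *$(\epsilon,\delta)$-differentially private* if, for every coalition of at most $n-1$ parties, changing the input of one party outside the coalition leads to $(\epsilon,\delta)$-close views. The coalition is semi-honest, and its view consists of its own inputs and all opened cards. The error of a protocol is
$$\mathsf{MSE}(\Pi)=\max_{\boldsymbol x}\mathbb E\big[(\Pi(\boldsymbol x)-f(\boldsymbol x))^2\big].$$

▶ **Definition 2.** *An integer random variable $Z$ with mass function $g$ is $(\epsilon,\delta)$-smooth if*
$$\sum_{z\in\mathbb Z}\big(g(z+\sigma)-e^\epsilon g(z)\big)_+\le\delta\qquad\text{for }\sigma=\pm1 .$$

Each of our protocols ends by completely shuffling a fixed number of cards and opening them. We denote the number of ♡s among them by $Y$.

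▶ **Lemma 3.** *Suppose that the cards opened before this last step are independent of $Y$ and have a distribution that does not depend on $\boldsymbol x$. If the distributions of $Y$ on any two inputs differing in one bit are $(\epsilon,\delta)$-close, then the protocol is $(\epsilon,\delta)$-differentially private. This holds in particular if $Y=f(\boldsymbol x)+Z$ for an $(\epsilon,\delta)$-smooth $Z$ whose distribution does not depend on $\boldsymbol x$.*

**Proof.** Given $Y$, sample the earlier openings from their fixed distribution, and arrange $Y$ ♡s uniformly among the final cards. This reproduces the opened cards exactly, and post-processing preserves closeness. Definition 2 implies that $Z$ and $Z+1$ are $(\epsilon,\delta)$-close, which gives the last claim. ◀

## 3 Our Protocol Based on Stretching the Noise

We first show how coarse noise yields strong privacy.

▶ **Proposition 4.** *Let $W$ be $(\ln\rho,\delta_0)$-smooth, where $\rho\ge1$. Let $U_1,U_2$ be uniform on $\{0,\dots,B-1\}$, and let $W,U_1,U_2$ be independent. Then $Z=BW+U_1+U_2$ is*
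$$\Big(\ln\Big(1+\frac{\rho-1}B\Big),\ \frac{\delta_0}B\Big)\text{-smooth},$$
*and $\mathrm{Var}[Z]=B^2\,\mathrm{Var}[W]+(B^2-1)/6$.*

**Proof.** Let $p$ and $g$ be the mass functions of $W$ and $Z$. We have $\Pr[U_1+U_2=B-1+d]=(B-|d|)_+/B^2$. Hence, for $j\in\mathbb Z$ and $0\le r\le B$,
$$g(jB+B-1+r)=\frac{(B-r)p(j)+r\,p(j+1)}{B^2}.$$
Write an integer $z$ uniquely as $jB+B-1+r$ with $0\le r<B$. Then $g(z+1)-g(z)=(p(j+1)-p(j))/B^2$.

If $p(j+1)<p(j)$, then $g(z+1)<g(z)$. Otherwise $g(z)\ge p(j)/B$, and so
$$g(z+1)-\Big(1+\frac{\rho-1}B\Big)g(z)\le\frac{p(j+1)-\rho\,p(j)}{B^2}.$$
Summing the positive parts over $r$ and $j$ gives at most $\delta_0/B$. This is the case $\sigma=1$. For $\sigma=-1$, apply the same argument to $-W$, since $-Z$ is distributed as a translate of $B(-W)+U_1+U_2$. The variance follows from independence. ◀

For $B=2^b$, each $U_i$ is obtained by choosing, for every $j<b$, between $2^j$ ♡s and $2^j$ ♣s with equal probability. Figure 1 combines this with hypergeometric coarse noise.

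> **Setup:** Group 0 consists of $k$ piles of $B$ ♡s and $k$ piles of $B$ ♣s. For each $j=0,\dots,b-1$, form two more groups, each consisting of a pile of $2^j$ ♡s and a pile of $2^j$ ♣s. Turn the cards face down and scramble all $2b+1$ groups by Lemma 1.
>
> **Input:** Each party puts down its input card.
>
> **Insertion:** Add to the input cards the first $k$ piles of group 0 and the first pile of every other group. These contain $\nu=kB+2(B-1)$ cards.
>
> **Shuffle:** Completely shuffle the $n+\nu$ cards.
>
> **Output:** Open them and output $Y-\nu/2$.

**Figure 1** The protocol $\Pi^{\rm Pile}_{k,b}$, where $B=2^b$.

▶ **Theorem 5.** *Let $k\ge1$ and $B=2^b$ satisfy $B(e^\epsilon-1)\ge3$ and $e^{-k/18}\le B\delta$. Then $\Pi^{\rm Pile}_{k,b}$ is $(\epsilon,\delta)$-differentially private. It uses one pile-scramble shuffle and one complete shuffle, and*
$$\mathsf{MSE}=\frac{B^2k^2}{4(2k-1)}+\frac{B^2-1}6,\qquad\#\mathsf{Card}\le n+(2k+4b)\big(B+\lceil\log_2(2b+1)\rceil\big).$$
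*Moreover, for all $0<\epsilon\le1$ and $0<\delta\le1/2$, some choice of $k\ge0$ and $b$ gives $(\epsilon,\delta)$-differential privacy with $n+O(\epsilon^{-1}K)$ cards and MSE $O(\epsilon^{-2}K)$. If $\delta>\epsilon$, the MSE is at most $\epsilon^{-2}$.*

**Proof.** By Lemma 1, $Y=f(\boldsymbol x)+BW+U_1+U_2$, where $W$ has mass function $p(z)=\binom kz^2/\binom{2k}k$, and the opened group numbers are independent of $Y$. For integers $z$ with $k/3<z\le k$,
$$\frac{p(z)}{p(z-1)}=\Big(\frac{k-z+1}z\Big)^2\le4 .$$
The hypergeometric tail bound [2] states that $\Pr[W\le k/2-\theta k]\le e^{-2\theta^2k}$ for $\theta\ge0$. Thus
$$\sum_z\big(p(z)-4p(z-1)\big)_+\le\Pr[W\le k/3]\le e^{-k/18}.$$
Since $p(z)=p(k-z)$, the variable $W$ is $(\ln4,e^{-k/18})$-smooth. Proposition 4 and Lemma 3 give privacy. The noise has mean $\nu/2$, and $\mathrm{Var}[W]=k^2/(4(2k-1))$, which gives the MSE. Lemma 1 gives the number of cards.

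If $\delta\le\epsilon$, take $k=\lceil18K\rceil$ and the least power of two $B\ge3/\epsilon$. If $\delta>\epsilon$, take $k=0$ and the least power of two $B\ge1/\delta$. In the latter case $W=0$ is $(0,1)$-smooth, so the noise is $(0,1/B)$-smooth and has variance at most $B^2/6\le\epsilon^{-2}$. In both cases $B=O(\epsilon^{-1})$, $k+b=O(K)$ and $\lceil\log_2(2b+1)\rceil\le B$. The stated bounds follow. ◀

## 4 Hidden Random Walks

▶ **Definition 6.** *A pile chain of length $m$, width $w$ and denominator $T$ consists of a singleton $S_0=\{s_0\}$ and, for each $i\in[m]$, a layer made of:*

- *a set $S_i$ of at most $w$ states;*
- *a positive integer $t_i\le T$ and a map $\varphi_i:E_i\to S_i$, where $E_i=S_{i-1}\times[t_i]$;*
- *a size $P_i\ge0$ and, for every state in $S_i$, a face-down pile of $P_i$ cards.*

*Its random path is given by $s_i=\varphi_i(s_{i-1},c_i)$, where the $c_i\in[t_i]$ are independent and uniform.*

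Any transition probabilities that are multiples of $1/t_i$ can be written in this form. The piles may contain input cards. Figure 2 shows how to collect the piles along the random path.

> **Setup:** For each $i\in[m]$, lay out two face-down matrices.
> - $A_i$ has rows indexed by $S_{i-1}$ and columns indexed by $E_i$. Entry $(s,e)$ is ♡ exactly when $e\in\{s\}\times[t_i]$.
> - $A'_i$ has rows indexed by $E_i$ and columns indexed by $S_i$. Entry $(e,s)$ is ♡ exactly when $\varphi_i(e)=s$.
>
> **Scramble the states:** For each $i\in[m]$, apply one uniform permutation simultaneously to the piles of layer $i$, the columns of $A'_i$ and, if $i<m$, the rows of $A_{i+1}$.
>
> **Scramble the transitions:** For each $i\in[m]$, apply one uniform permutation simultaneously to the columns of $A_i$ and the rows of $A'_i$. All $2m$ permutations are independent.
>
> **Walk:** Set $u_0=1$. For $i=1,\dots,m$:
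> 1. Open row $u_{i-1}$ of $A_i$. Let $v_i$ be the position of its leftmost ♡.
> 2. Open row $v_i$ of $A'_i$. Let $u_i$ be the position of its only ♡.
> 3. Select the pile in position $u_i$ of layer $i$, keeping it face down.

**Figure 2** A hidden walk on a pile chain.

▶ **Proposition 7.** *The procedure in Figure 2 selects the piles of states $s_1,\dots,s_m$ distributed as the random path. The opened cards are independent of this path and of the contents of the piles. The procedure can be implemented in either of the following ways, where the counts include the piles:*

1. *with one uniform closed shuffle and at most $\sum_{i=1}^m|S_i|P_i+2mw^2T$ cards;*
2. *with two pile-scramble shuffles and at most*
$$P\sum_{i=1}^m|S_i|+4mw^2T+mw(T+1)\lceil\log_2m\rceil$$
*cards, for any $P\ge\max_iP_i$.*

**Proof.** Let $\alpha_i(s)$ and $\beta_i(e)$ be the positions of $s\in S_i$ and $e\in E_i$ after scrambling, with $\alpha_0(s_0)=1$. Suppose inductively that $u_{i-1}=\alpha_{i-1}(s_{i-1})$, where $s_{i-1}$ is determined by the permutations with index less than $i$.

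The opened row of $A_i$ has its ♡s at the positions $Q_i=\beta_i(\{s_{i-1}\}\times[t_i])$. Therefore $v_i=\min Q_i=\beta_i(s_{i-1},c_i)$ for a unique $c_i\in[t_i]$. Put $s_i=\varphi_i(s_{i-1},c_i)$. The opened row of $A'_i$ has its ♡ at $u_i=\alpha_i(s_i)$, so the pile of $s_i$ is selected. The two opened rows are determined by $Q_i$ and $u_i$.

Condition on all permutations with index less than $i$. The restriction of $\beta_i$ to $\{s_{i-1}\}\times[t_i]$ is a uniform injection. Its image $Q_i$ is thus a uniform $t_i$-subset of $[|E_i|]$, and given $Q_i$ the coin $c_i$ is uniform. If we also condition on $\beta_i$, then $s_i$ is fixed and $u_i=\alpha_i(s_i)$ is uniform. It follows that all the variables $Q_i,c_i,u_i$ for $i\in[m]$ are mutually independent and uniform. The path is a function of the $c_i$ alone, and no pile is opened. This proves the first two claims.

For the first implementation, the group $\prod_{i=1}^m\mathrm{Sym}(S_i)\times\prod_{i=1}^m\mathrm{Sym}(E_i)$ acts on the card positions, because row permutations and column permutations of a matrix commute. The two scrambling steps together apply a uniform element of this group, which is one uniform closed shuffle. Each of the $2m$ matrices has at most $w^2T$ cards.

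For the second implementation, use Lemma 1 once for each scrambling step, with $m$ groups each time. In the first step, each state gives one bundle consisting of its pile, a column and a row. There are $\sum_i|S_i|\le mw$ bundles of at most $P+2wT$ cards. In the second step, each transition gives one bundle consisting of a column and a row. There are at most $mwT$ bundles of at most $2w$ cards. Every card takes part in at least one step, so adding the two counts from Lemma 1 gives the bound. The opened group numbers are independent of all $\alpha_i$ and $\beta_i$. ◀

## 5 Our Protocols Based on the Geometric Distribution

### 5.1 Approximate Differential Privacy

Fix integers $t\ge2$, $k\ge1$ and $b\ge0$, and put $B=2^b$ and $q=1-1/t$. We define a pile chain $\mathcal C_{t,k,b}$ of length $m=2(k+b)$, width 2 and denominator $t$. Every layer has the states ♡ and ♣, and the pile of a state consists of cards of that suit.

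- The first $k$ layers have piles of size $B$. The first state is ♡ with probability $q$. After that, ♡ is followed by ♡ with probability $q$, and ♣ is always followed by ♣.
- The next $k$ layers are an independent copy of the first $k$, with the suits exchanged.
- The last $2b$ layers have independent uniform states. Each of the pile sizes $1,2,\dots,2^{b-1}$ occurs twice.

A path selects $\nu=2kB+2(B-1)$ cards. The number of ♡s among them is
$$Z=B(G_1+k-G_2)+U_1+U_2,\tag{1}$$
where the four variables are independent, $U_1,U_2$ are uniform on $\{0,\dots,B-1\}$, and $G_i\in\{0,\dots,k\}$ satisfies $\Pr[G_i\ge j]=q^j$ for $0\le j\le k$.

> **Setup:** Perform the hidden walk on $\mathcal C_{t,k,b}$.
>
> **Input:** Each party puts down its input card.
>
> **Insertion:** Add the $\nu$ selected cards to the input cards.
>
> **Shuffle:** Completely shuffle the $n+\nu$ cards.
>
> **Output:** Open them and output $Y-\nu/2$.

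**Figure 3** The protocol $\Pi^{\rm Geo}_{t,k,b}$.

The *two-shuffle version* and the *three-shuffle version* of this protocol use the first and the second implementation in Proposition 7, respectively.

▶ **Theorem 8.** *Suppose that*
$$(t-1)B(e^\epsilon-1)\ge1\qquad\text{and}\qquad(1-1/t)^k\le B\delta.\tag{2}$$
*Then the noise (1) is $(\epsilon,\delta)$-smooth, and $\Pi^{\rm Geo}_{t,k,b}$ is $(\epsilon,\delta)$-differentially private. Its output is unbiased, and*
$$\mathsf{MSE}\le2t(t-1)B^2+\frac{B^2-1}6\le2t^2B^2 .$$
*With $m=2(k+b)$, the number of cards is at most*
$$\begin{cases}n+4(k+1)B+8mt&\text{in the two-shuffle version},\\ n+4(k+b)B+16mt+2m(t+1)\lceil\log_2m\rceil&\text{in the three-shuffle version}.\end{cases}$$

**Proof.** We begin with privacy. For an integer variable $X$ with mass function $p$, put
$$D_\sigma(X)=\sum_z\big(p(z+\sigma)-q^{-1}p(z)\big)_+ .$$
By convexity of $y\mapsto y_+$, adding an independent integer variable to $X$ does not increase $D_\sigma$.

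The mass function of $G_1$ is $p(j)=(1-q)q^j$ for $0\le j<k$, and $p(k)=q^k$. Hence $p(z-1)\le q^{-1}p(z)$ for every $z\ne k+1$, and $D_{-1}(G_1)=q^k$. By reflection, $D_{+1}(k-G_2)=q^k$. The sum $W=G_1+(k-G_2)$ inherits both bounds, so it is $(\ln q^{-1},q^k)$-smooth.

Since $q^{-1}-1=1/(t-1)$, Proposition 4 and (2) show that $Z$ is $(\epsilon,\delta)$-smooth. Proposition 7 and Lemma 3 now give differential privacy.

Next, $\mathbb E[Z]=kB+B-1=\nu/2$, so the output is unbiased and the MSE equals $\mathrm{Var}[Z]$. Each $G_i$ is distributed as $\min\{G,k\}$, where $G$ is geometric with variance $q/(1-q)^2=t(t-1)$. A 1-Lipschitz map does not increase variance, because $\mathrm{Var}[X]=\frac12\mathbb E[(X-X')^2]$ for an independent copy $X'$. Thus $\mathrm{Var}[W]\le2t(t-1)$, and Proposition 4 gives the MSE.

The numbers of cards follow from Proposition 7 with $w=2$, $T=t$, $P=B$ and $\sum_i|S_i|P_i=2\nu$. ◀

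We now choose the parameters. Given $0<\delta\le\epsilon\le1$ and a real number $\tau\in[1,1/\epsilon]$, let $B$ be the largest power of two not exceeding $1/(\tau\epsilon)$, and set
$$t=1+\Big\lceil\frac1{\epsilon B}\Big\rceil,\qquad k=\Big\lceil t\ln\frac{2\tau\epsilon}\delta\Big\rceil.\tag{3}$$
Then $(t-1)B\epsilon\ge1$ and $(1-1/t)^k\le\delta/(2\tau\epsilon)\le B\delta$, so (2) holds. We also have
$$t\le2\tau+2,\qquad tB\le\frac1\epsilon+2B\le\frac{1+2/\tau}\epsilon,\qquad b\le\log_2\frac1\epsilon.\tag{4}$$

▶ **Corollary 9.** *Let $0<\epsilon\le1$ and $0<\delta\le\min\{\epsilon,1/2\}$. For suitable parameters, $\Pi^{\rm Geo}$ is $(\epsilon,\delta)$-differentially private and achieves each of the following.*

1. *The MSE is at most $18\epsilon^{-2}$. The two-shuffle version uses $n+O(\epsilon^{-1}K)$ cards, and the three-shuffle version uses $n+O((\epsilon^{-1}+\ln K)K)$ cards.*
2. *If $\epsilon\to0$ and $\delta\le\epsilon^2$, the two-shuffle version has*
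$$\mathsf{MSE}\le\frac{2+o(1)}{\epsilon^2},\qquad\#\mathsf{Card}\le n+\frac{4+o(1)}\epsilon\ln\frac\epsilon\delta .$$
*The same holds for the three-shuffle version if also $\epsilon\ln K\to0$.*

**Proof.** For the first claim, take $\tau=1$. Then $t\le4$, $tB\le3/\epsilon$ and $k+b=O(K)$, and Theorem 8 gives the bounds.

For the second claim, put $L=\ln(\epsilon/\delta)$, so that $L\ge\ln\epsilon^{-1}\to\infty$. Let $\eta=\epsilon$ in the two-shuffle version and $\eta=\epsilon\ln L$ in the three-shuffle version. In both cases $\eta\to0$. Take $\tau=\min\{L,\eta^{-1/4}\}$. Then $\tau\to\infty$, and $\tau\le1/\epsilon$ for small $\epsilon$. The MSE bound follows from (4).

Since $\ln(2\tau)=o(L)$, equations (3) and (4) give
$$kB\le(1+o(1))\frac L\epsilon,\qquad(b+1)B=O\Big(\frac L{\tau\epsilon}\Big)=o\Big(\frac L\epsilon\Big).$$
Finally, $m=O(\tau L)$ and $\log_2m=O(\ln L)$. The terms of Theorem 8 that contain $m$ are therefore $O(\tau^2L)$ in the two-shuffle version and $O(\tau^2L\ln L)$ in the three-shuffle version. Each is $O(\tau^2\eta L/\epsilon)=O(\eta^{1/2}L/\epsilon)=o(L/\epsilon)$. ◀

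### 5.2 Pure Differential Privacy

Bounded additive noise cannot give $\delta=0$. We add a rare *decoy mode*, in which all the selected cards are supplementary and every value of $Y$ is possible. The parties now put down their input cards before the walk.

Let $n\ge3$ and $0<\epsilon\le1$. Set
$$\tau=\min\{\epsilon^{-1},\ln n\},\qquad a=\lceil2\log_2(2n+1)\rceil,\qquad\gamma=2^{-a},\qquad\delta_1=\frac{\epsilon\gamma}{4(n+1)} .$$
Choose $B=2^b$, $t$ and $k$ as in (3), with $\delta_1$ in place of $\delta$. Put $P=\max\{B,\lceil\sqrt n\rceil\}$ and $r=\lfloor\log_2(n+1)\rfloor$.

Divide the input cards into $r+1$ *runs* of sizes $1,2,\dots,2^{r-1}$ and $n-2^r+1$, omitting the last run if it is empty. Cut each run into as few blocks of size at most $P$ as possible. This gives at most $n/P+r+1$ blocks. The pile chain has three consecutive parts.

- **Mode layers.** There are $a$ layers with the states *normal* and *decoy* and with empty piles. The first state is uniform. Decoy is followed by a uniform state, and normal is followed by normal. The last of these states is the mode of the walk, and it is decoy with probability $\gamma$.
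- **Noise layers.** These are the layers of $\mathcal C_{t,k,b}$, each with two additional states, decoy-♡ and decoy-♣. Together they count as one more run, of size $\nu$.
- **Input layers.** There is one layer for each block, ordered run by run. Its states are decoy-♡, decoy-♣ and a normal state whose pile is the block.

The pile of a decoy state consists of supplementary cards of its suit. In normal mode, the walk follows $\mathcal C_{t,k,b}$ and then visits all input blocks. In decoy mode, it visits only decoy states, choosing a fresh uniform suit at the start of each run and keeping it throughout the run. The chain has width 4 and denominator $2t$.

The protocol $\Pi^{\rm Pure}$ performs the hidden walk on this chain, completely shuffles the $N=n+\nu$ selected cards, opens them, and outputs $Y-\nu/2$.

▶ **Theorem 10.** *There is an absolute constant $c_0$ such that the following holds whenever $n\ge3$, $\epsilon\le1$ and $\epsilon n\ge c_0\ln n$. The protocol $\Pi^{\rm Pure}$ is $(\epsilon,0)$-differentially private, and*
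$$\mathsf{MSE}\le\frac{2(1+2/\tau)^2}{\epsilon^2}+1,\qquad\#\mathsf{Card}\le3n+O\big(\epsilon^{-1}\ln n+\sqrt n\ln^2n\big),$$
*where $\tau=\min\{\epsilon^{-1},\ln n\}$. It uses two uniform closed shuffles, or two pile-scramble shuffles and one complete shuffle.*

**Proof.** We have $\ln(2\tau\epsilon/\delta_1)=O(\ln n)$. By (3) and (4), $k=O(\tau\ln n)$, $b=O(\ln n)$ and $\nu=O(\epsilon^{-1}\ln n)$. Choose $c_0$ large enough that $\nu\le n+1$.

Let $g_0$ be the mass function of $Y$ in decoy mode, which does not depend on $\boldsymbol x$. Since $n-2^r+1\le2^r$, every integer in $[0,n]$ is a subset sum of the sizes of the input runs. Since $\nu\le n+1$, every integer in $[0,N]$ is a subset sum of the sizes of all runs. There are at most $r+2$ runs, so
$$g_0(y)\ge2^{-(r+2)}\ge\frac1{4(n+1)}\qquad(0\le y\le N).$$
In particular, $\delta_1\le(e^\epsilon-1)\gamma g_0(y)$ for every possible value $y$ of $Y$.

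Let $g$ be the mass function of (1), which is $(\epsilon,\delta_1)$-smooth by Theorem 8. On an input with sum $s$, we have $\Pr[Y=y]=(1-\gamma)g(y-s)+\gamma g_0(y)$. If $|s-s'|=1$, then
$$\begin{aligned}(1-\gamma)g(y-s)+\gamma g_0(y)&\le e^\epsilon(1-\gamma)g(y-s')+\delta_1+\gamma g_0(y)\\&\le e^\epsilon\big((1-\gamma)g(y-s')+\gamma g_0(y)\big).\end{aligned}$$
Proposition 7 and Lemma 3 give $(\epsilon,0)$-differential privacy.

The normal mode contributes at most $2t^2B^2$ to the MSE, and this is bounded by (4). In decoy mode the error is at most $N\le2n+1$, so that mode contributes at most $\gamma(2n+1)^2\le1$.

It remains to count the cards. Since $B\tau\le1/\epsilon$,
$$P\sum_i|S_i|\le P\big(2a+8(k+b)+3(n/P+r+1)\big)=3n+O\big(\epsilon^{-1}\ln n+\sqrt n\ln^2n\big).$$
This count includes the input cards. The chain has length $O(\sqrt n)$ and denominator $O(\ln n)$, so the other terms in Proposition 7 are $O(\sqrt n\ln^2n)$. ◀

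## 6 Lower Bounds

### 6.1 The Error

The value $2\epsilon^{-2}$ is the familiar limit for a trusted curator; see [10] for pure privacy and [7] for additive noise. We include a short proof of the form that we need.

▶ **Proposition 11.** *Suppose that $\epsilon\to0$, $\delta/\epsilon\to0$ and $\epsilon n\to\infty$. Then every $(\epsilon,\delta)$-differentially private protocol for $f$ has MSE at least $(2-o(1))\epsilon^{-2}$.*

**Proof.** Let $M_s$ be the output on the input $1^s0^{n-s}$. Put $R=M_s-s$ with $s$ uniform on $\{0,\dots,n\}$. For every $s$ but one endpoint, $M_s$ is $(\epsilon,\delta)$-close to $M_{s-1}$, and likewise to $M_{s+1}$. Averaging over $s$ shows that $R$ and $R+1$ are $(\epsilon,\delta')$-close, where $\delta'=\delta+1/(n+1)=o(\epsilon)$.

Let $\theta_j=\Pr[R\ge j]+\Pr[R\le-j]$. Then $\theta_0\ge1$ and $\theta_{j+1}\ge e^{-\epsilon}(\theta_j-2\delta')$, so $\theta_j\ge e^{-\epsilon j}-2\delta'/\epsilon$. For every fixed $\Lambda>0$,
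$$\epsilon^2\,\mathsf{MSE}\ge\epsilon^2\,\mathbb E[R^2]\ge\epsilon^2\sum_{1\le j\le\Lambda/\epsilon}(2j-1)\theta_j\ge\int_0^\Lambda2ye^{-y}\,dy-o(1).$$
The integral tends to 2 as $\Lambda\to\infty$. ◀

### 6.2 The Number of Cards

▶ **Definition 12.** *A protocol in the model of Section 2.1 is single-opening if no execution opens an input card before the last action, and that action opens a set of cards simultaneously.*

Such a protocol may use arbitrary shuffles, open supplementary cards adaptively, and leave input cards unopened. It need not add noise to the exact sum.

▶ **Theorem 13.** *Let $\Pi$ be an $(\epsilon,\delta)$-differentially private single-opening protocol with $\mathsf{MSE}(\Pi)\le V$.*

1. *If $\delta=0$, then $\#\mathsf{Card}(\Pi)\ge3n-8V$.*
2. *Let $0<\epsilon\le1$, $0<\delta\le\epsilon/8$ and $d=\lfloor\epsilon^{-1}\ln(\epsilon/(8\delta))\rfloor$. If $n\ge22d(2V+d)$, then*
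$$\#\mathsf{Card}(\Pi)\ge n+(4-2\epsilon)d-6 .$$

**Proof.** Let $h$ be the number of supplementary ♡s, and let $Y$ be the number of ♡s opened in the last action. We bound $h$ from below. Exchanging the suits throughout gives the same bound on the number of supplementary ♣s.

Fix the randomness $\omega$ of the shuffles. No input card is seen before the last action, so the set of physical cards opened in that action depends on $\omega$ but not on $\boldsymbol x$. Let $I=I(\omega)$ be the number of input cards that stay unopened. For uniform $\boldsymbol x$, conditioning on $\omega$ and the opened faces fixes the output and leaves $f(\boldsymbol x)$ with variance $I/4$. Hence
$$\mathbb E[I]\le4V.\tag{5}$$

For the first claim, (5) shows that $Y\ge n-4V$ has positive probability on the input $1^n$. By pure privacy, it also has positive probability on $0^n$, where $Y\le h$. Thus $h\ge n-4V$, and the claim follows.

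For the second claim, we may assume that $d\ge1$ and that there are at most $4d$ supplementary cards. Let $\mathcal E$ be the event that the last action opens all but at most $8V+4d$ cards of the deck. This event is visible to everyone and depends only on $\omega$. It holds whenever $I\le8V$, so (5) gives $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$, we have $I\le8V+4d$.

Write $\Pr_s$ for probability when $\boldsymbol x$ is uniform among the inputs with sum $s$. For $s\in\{0,2d\}$, the inputs with sums $d$ and $s$ can be coupled at Hamming distance $d$. Applying differential privacy $d$ times shows that every visible event $\mathcal F$ satisfies
$$\Pr\nolimits_d[\mathcal F]\le e^{\epsilon d}\Pr\nolimits_s[\mathcal F]+\delta\,\frac{e^{\epsilon d}-1}{e^\epsilon-1}\le e^{\epsilon d}\Pr\nolimits_s[\mathcal F]+\frac18 .$$
Let $\mu$ be a median of $Y$ under $\Pr_d$ conditioned on $\mathcal E$. The events $\mathcal E\cap\{Y\ge\mu\}$ and $\mathcal E\cap\{Y\le\mu\}$ both have $\Pr_d$-probability at least $1/4$. Therefore
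$$\Pr\nolimits_0[Y\ge\mu]>0\qquad\text{and}\qquad\Pr\nolimits_{2d}[\mathcal E,\ Y\le\mu]\ge e^{-\epsilon d}/8.\tag{6}$$
The first inequality gives $h\ge\mu$.

Put $j=\lceil\epsilon d\rceil+3$. Fix $\omega\in\mathcal E$, and place the $2d$ input ♡s uniformly at random. By a union bound, the probability that at least $j$ of them stay unopened is at most
$$\binom{2d}j\Big(\frac In\Big)^j\le\Big(\frac{2d(8V+4d)}n\Big)^j\le\Big(\frac4{11}\Big)^j\le e^{-j}<\frac{e^{-\epsilon d}}8 .$$
By the second inequality in (6), some execution on an input with sum $2d$ therefore has $Y\le\mu$ and leaves at most $j-1$ input ♡s unopened. We conclude that
$$h\ge\mu\ge2d-(j-1)\ge(2-\epsilon)d-3 .$$
Adding the same bound for ♣s and the $n$ input cards completes the proof. ◀

If $\epsilon\to0$ and $\delta\le\epsilon^2$, the second bound is $n+(4-o(1))\epsilon^{-1}\ln(\epsilon/\delta)$. It matches Corollary 9 whenever $n\ge22d(2V+d)$. For $V=O(\epsilon^{-2})$, the first bound matches Theorem 10 up to $o(n)$ cards whenever $\epsilon^2n\to\infty$.

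## 7 Performance Evaluation

Table 2 evaluates the bounds of Theorems 5 and 8 at $\delta=10^{-6}$. For [6], we use the least parameters allowed by its Theorem 4. None of the entries depends on $n$, and we have not optimized our parameters.

**Table 2** Supplementary cards and MSE for $\delta=10^{-6}$.

| $\epsilon$ | Protocol | # shuffles | Supplementary cards | MSE |
|---|---|---|---|---|
| 0.5 | Hypergeometric [6] | 2 | $\approx1.5\times10^5$ | $\approx5.2\times10^3$ |
| 0.5 | $\Pi^{\rm Pile}_{212,3}$ | 2 | $\le4796$ | $\le1711$ |
| 0.5 | $\Pi^{\rm Geo}_{2,19,1}$ | 2† | $\le800$ | $\le16.5$ |
| 0.5 | $\Pi^{\rm Geo}_{2,19,1}$ | 3 | $\le2880$ | $\le16.5$ |
| 0.1 | Hypergeometric [6] | 2 | $\approx2.2\times10^8$ | $\approx2.4\times10^6$ |
| 0.1 | $\Pi^{\rm Pile}_{187,5}$ | 2 | $\le14184$ | $\le24171$ |
| 0.1 | $\Pi^{\rm Geo}_{4,44,2}$ | 2† | $\le3664$ | $\le386.5$ |
| 0.1 | $\Pi^{\rm Geo}_{4,44,2}$ | 3 | $\le13064$ | $\le386.5$ |

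The dagger has the same meaning as in Table 1. At both privacy levels, each listed protocol of ours uses fewer cards and has smaller error than the main protocol of [6]. The remaining advantage of that protocol is its simplicity, since it needs only complete shuffles and opens no card before the end.
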